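\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\RCD}{\mathrm{RCD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}

\title{Dimension-free error estimates for spectral convergence\\ of Laplacians in the observable distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately the spectrum of a Laplacian is determined by distances and masses that are known up to an error $\eps$. Consider two weighted Riemannian manifolds with Ricci curvature at least $-K$, or two $\RCD(-K,\infty)$ spaces, whose observable distance in the sense of Gromov is less than $\eps$. We prove that their resolvents differ by $O(\eps\log^5(1/\eps))$, with a constant that depends only on $K$. Under a diameter bound, eigenvalues and eigenfunctions obey the same rate. No bound on dimension, volume, sectional curvature or injectivity radius is used. The power of $\eps$ is optimal, and for resolvents a logarithm is necessary. Consequently an arbitrary point cloud determines the spectrum almost as accurately as it approximates the measure. On a fixed smooth submanifold we also show that the usual graph Laplacian attains the order $\eps$, where the known bound for arbitrary point clouds is $\sqrt\eps$.
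\end{abstract}

\subsection*{Notation}
\begin{description}\setlength{\itemsep}{0pt}
\item[$\M_1,\M_2$] metric spaces with distances $d_i$ and probability measures $\mu_i$.
\item[$\gamma$] a coupling of $\mu_1$ and $\mu_2$ on $Z=\M_1\times\M_2$.
\item[$\ip\cdot\cdot$, $\|\cdot\|_q$] the inner product of $L^2(\gamma)$ and the norm of $L^q(\gamma)$.
\item[$\eps,\theta$] the errors in distance and in mass, see \eqref{coupling}.
\item[$\ell$] the number $\log(2+1/\eps)$.
\item[$\E,\Delta,P_t$] Dirichlet form, nonnegative Laplacian and heat semigroup.
\item[$R_i^s$, $\omega_s$] the resolvents at length scale $s$ and the norm of their difference, see \eqref{resolvent}.
\item[$Q_t$] the Hopf--Lax semigroup, see \eqref{hopflax}.
\item[$\F$] the mixed Dirichlet form, see \eqref{mixed}.
\item[$C$] a universal constant, which may change from line to line.
\item[$\tilde C$] a constant whose dependence on parameters is specified.
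\end{description}

\section{Introduction}

Spectral methods in data analysis rely on the premise that a finite, inexact description of a space determines the low spectrum of its Laplacian. Garc\'ia Trillos, Gerlach, Hein and Slep\v cev \cite{GGHS}, building on Burago, Ivanov and Kurylev \cite{BIK}, gave this premise a deterministic form. If the empirical measure of a point cloud is within $\infty$-transportation distance $\eps$ of a measure on a submanifold, then the graph Laplacian with bandwidth $h$ recovers each eigenvalue up to $O(h+\eps/h)$. The best bandwidth gives $O(\sqrt\eps)$. The estimate involves the dimension, sectional curvature, injectivity radius and reach of the submanifold.

Two questions arise. Is the loss from $\eps$ to $\sqrt\eps$ necessary? And how much geometric information does such an estimate really require?

For independent samples, random cancellation leads to better rates than those of \cite{GGHS}; see \cite{CGT,GLV}, and \cite{Ina,Div} for weaker geometric assumptions. These arguments do not apply to arbitrary point clouds. Under two-sided bounds on sectional curvature and a lower bound on injectivity radius, distances known up to $\eps$ determine the Riemannian metric up to a factor $1+O(\eps^{2/3})$ \cite{FIKLN}. The stability of averaging operators at a fixed bandwidth is studied in \cite{BIK2}.

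When only Ricci curvature is bounded below, the published continuity theorems that we know of carry no rate. Cheeger and Colding \cite{CC} proved Fukaya's conjecture \cite{Fuk} that eigenvalues are continuous under measured Gromov--Hausdorff convergence. Gigli, Mondino and Savar\'e \cite{GMS} removed the bound on the dimension. Gigli and Vincini \cite{GV}, whose work is the closest to ours, proved stability of the heat flow and of eigenvalues under convergence in Gromov's observable distance. This much weaker distance compares spaces only through their Lipschitz functions, and it is designed for sequences of unbounded dimension.

We prove a rate in this last setting, and it is linear up to a power of the logarithm. So the square root is not necessary. Moreover, the dimension and the bounds on local geometry can all be dropped in favor of a lower Ricci bound, and the $\infty$-transportation distance can be replaced by the observable distance.

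The proof has two main parts. The first concerns a single space. We show that a regular function is approximated, together with its Laplacian, by a solution of the Hamilton--Jacobi equation that is restarted only a few times at an average point. The second part shows that the energy of such a solution can be carried to a nearby space at a cost of roughly $\eps$ per restart.

\subsection{Spaces and couplings}\label{sec:spaces}

By a \emph{space} we mean a complete separable metric space with a Borel probability measure of full support. Given two spaces and a coupling $\gamma$ of their measures, we regard functions on either space as functions on $Z=\M_1\times\M_2$, and $d_1,d_2$ as pseudometrics on $Z$. We call $\gamma$ an \emph{$(\eps,\theta)$-coupling} if for every $1$-Lipschitz function $f$ on either space there is a $1$-Lipschitz function $g$ on the other with
\begin{equation}\label{coupling}
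\gamma(|f-g|>\eps)\le\theta .
\end{equation}
An \emph{$\eps$-coupling} is an $(\eps,\eps)$-coupling. The \emph{observable distance} is the infimum of those $\eps$ for which an $\eps$-coupling exists \cite{Gro,Shi}.

Suppose that $|d_1-d_2|\le\eps$ on $Z_0\times Z_0$, where $\gamma(Z_0)\ge1-\theta>0$. Then $\gamma$ is an $(\eps,\theta)$-coupling: for $f$ on $\M_1$ take $g=\inf_{z\in Z_0}(f(z)+d_2(z,\cdot))$, and symmetrically. Hence the observable distance between two measures on a common metric space is at most twice their Prokhorov distance, and so at most twice their $\infty$-transportation distance $d_\infty$. It can be far smaller. For example, the product of $\M$ with the unit sphere $S^m$ converges to $\M$ in observable distance as $m\to\infty$.

If $f$ is bounded and Lipschitz, then \eqref{coupling} and truncation give a function $g$ on the other space, called a \emph{transfer} of $f$, with
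\begin{equation}\label{transfer}
\Lip g\le\Lip f,\qquad \|g\|_\infty\le\|f\|_\infty,\qquad \|f-g\|_1\le\eps\Lip f+2\theta\|f\|_\infty .
\end{equation}

\subsection{Dirichlet forms and Laplacians}

Our spaces satisfy the condition $\RCD(-K,\infty)$ of \cite{AGS2} for some $K\ge0$. The basic example is a complete connected Riemannian manifold of any dimension, with a probability measure $\mu=p\,\mathrm{vol}$ such that $\mathrm{Ric}-\mathrm{Hess}\log p\ge-K$. In that case
\[
\E(f,g)=\int\nabla f\cdot\nabla g\,d\mu,\qquad \Delta f=-p^{-1}\mathrm{div}(p\nabla f).
\]
In general $\E$ is the Dirichlet form given by the Cheeger energy, $\nabla f\cdot\nabla g$ is its carr\'e du champ, and $\Delta\ge0$ is the associated operator. We write $\E(f)=\E(f,f)$ and $P_t=e^{-t\Delta}$. When the spectrum is discrete we list it as $0=\lambda_1(\M)\le\lambda_2(\M)\le\cdots$.

Let $\Pi_i$ be the conditional expectation, under $\gamma$, onto functions on $\M_i$. We compare the two Laplacians through
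\begin{equation}\label{resolvent}
R_i^s=(1+s^2\Delta_i)^{-1}\Pi_i,\qquad \omega_s=\sup_{\|g\|_\infty\le1}\|R_1^sg-R_2^sg\|_1 .
\end{equation}
Each $R_i^s$ is symmetric and is a contraction on every $L^q(\gamma)$. We abbreviate $R_i=R_i^1$.

\subsection{Main results}

\subsubsection{Convergence of resolvents and eigenvalues}

\begin{theorem}\label{thm:res}
There is a universal constant $C$ with the following property. Let $\gamma$ be an $\eps$-coupling of two $\RCD(-K,\infty)$ spaces. If $0<s\le1$ and $Ks^2\le\frac12$, then for every $g\in L^\infty(\gamma)$,
\[
\|R_1^sg-R_2^sg\|_1\le C\,\frac\eps s\,\log^5\Big(2+\frac s\eps\Big)\|g\|_\infty .
\]
\end{theorem}

The observable distance ignores sets of small measure. To pass to eigenvalues we therefore need a hypothesis that prevents eigenfunctions from concentrating on such sets.

\begin{theorem}\label{thm:eig}
Let $\M_1,\M_2$ be $\RCD(-K,\infty)$ spaces of diameter at most $D$ whose observable distance is less than $\eps$. Let $\Lambda>0$. There is $\tilde C$, depending only on $K$, $D$ and $\Lambda$, such that if $\eps\le1/\tilde C$ and $\min_i\lambda_k(\M_i)\le\Lambda$, then
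\[
|\lambda_k(\M_1)-\lambda_k(\M_2)|\le\tilde C\,\eps\,\ell^5 .
\]
For $\RCD(1,\infty)$ spaces of arbitrary diameter, the same holds with $\ell^{5+\Lambda}$ in place of $\ell^5$ and with $\tilde C$ depending only on $\Lambda$.
\end{theorem}

Say that a table of numbers $(d_{jk})_{j,k\le n}$ \emph{describes $\M$ up to $\eps$} if there are points $x_1,\dots,x_n\in\M$ with $|d(x_j,x_k)-d_{jk}|\le\eps$, and a coupling of their empirical measure $\mu_n$ with $\mu$ that moves all but a mass $\eps$ by at most $\eps$. The last condition follows from the hypothesis $d_\infty(\mu,\mu_n)\le\eps$ of \cite{GGHS}. No independence is assumed.

\begin{corollary}\label{cor}
Fix $K,D,\Lambda$. If a table describes an $\RCD(-K,\infty)$ space $\M$ of diameter at most $D$ up to a sufficiently small $\eps$, then it determines each $\lambda_k(\M)\le\Lambda$ up to $\tilde C(K,D,\Lambda)\,\eps\ell^5$. More precisely, the $k$-th eigenvalue of any space in this class that the table describes up to $\eps$ has this accuracy.
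\end{corollary}

\begin{proof}
For two such spaces, glue the two couplings along the index $j$. Outside a set of measure $2\eps$ we have $|d_1-d_2|\le6\eps$. By Section \ref{sec:spaces} this is a $6\eps$-coupling, and Theorem \ref{thm:eig} applies.
\end{proof}

\begin{remark}
Circles of radii $1$ and $1+\eps$ are described by a common table up to $C\eps$, and their second eigenvalues differ by at least $\eps$ when $\eps$ is small. So the power of $\eps$ is optimal in all three statements. Appendix \ref{app:log} shows that Theorem \ref{thm:res} becomes false if the exponent $5$ is replaced by a number less than $\frac12$. We do not know the best exponent, nor whether eigenvalues need a logarithm at all.
\end{remark}

Corollary \ref{cor} concerns the information in the data and does not provide an efficient algorithm. On a fixed smooth submanifold, however, the graph of \cite{GGHS} already attains the order $\eps$. Let $\M\subset\R^d$ be smooth, closed, connected and of dimension $m\ge2$, and let $\mu=p\,\mathrm{vol}$ with $p$ smooth and positive. Let $\eta$ be nonincreasing and supported in $[0,1]$, with $\eta(\frac12)>0$ and $\eta(|\cdot|)$ smooth. Put $\sigma_\eta=\int_{\R^m}\eta(|y|)y_1^2\,dy$ and
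\[
\Delta_\Gamma u(x_j)=\frac2{\sigma_\eta nh^{m+2}}\sum_{k=1}^n\eta\Big(\frac{|x_j-x_k|}h\Big)\big(u(x_j)-u(x_k)\big).
\]
The limit operator is $\mathcal Lf=-p^{-1}\mathrm{div}(p^2\nabla f)$, a multiple of $\Delta$ when $p$ is constant.

\begin{theorem}\label{thm:graph}
There is $\tilde C=\tilde C(\M,p,\eta,k)$ such that, for any points $x_1,\dots,x_n\in\M$ with $d_\infty(\mu,\mu_n)\le\eps$ and any $h$ with $h+\eps/h\le1/\tilde C$,
\[
|\lambda_k(\Delta_\Gamma)-\lambda_k(\mathcal L)|\le\tilde C\Big(h+\frac\eps h\Big)^2 .
\]
In particular the error is $O(\eps)$ for $h=\sqrt\eps$.
\end{theorem}

\subsubsection{Convergence of eigenfunctions}

\begin{theorem}\label{thm:fun}
Let $\gamma$ be an $\eps$-coupling of two $\RCD(-K,\infty)$ spaces of diameter at most $D$. Let $\Delta_1f=\lambda f$ with $\|f\|_2=1$ and $\lambda\le\Lambda$. For $0<\kappa\le1$, let $\mathsf E$ be the orthogonal projection of $L^2(\gamma)$ onto the span of the eigenfunctions of $\Delta_2$ with eigenvalues in $(\lambda-\kappa,\lambda+\kappa)$. Then
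\[
\|f-\mathsf Ef\|_1\le\tilde C(K,D,\Lambda)\,\frac{\eps\,\ell^5}\kappa .
\]
\end{theorem}

The $L^1$ norm is the natural one here, because $\gamma$ may pair a mass of order $\eps$ arbitrarily.

\subsection{Outline of the approach and discussion}

The term $\eps/h$ in \cite{BIK,GGHS} appears because energy is measured by differences over the distance $h$, and each difference is uncertain by $\eps$. The Hopf--Lax semigroup avoids this loss. The quantity $\int(u-Q_ru)\,d\mu$ is exactly half the time integral of the Dirichlet energy of $Q_tu$, and it involves a single distance of order $r$. The difficulty is that $Q_tu$ is not $u$, and that its Laplacian can become singular immediately.

We therefore interrupt the evolution and lower the function wherever its Laplacian has grown too large. A hierarchy of thresholds keeps the total measure of the affected sets below $C\ell^2$. The resulting functions differ from $u$ by the resolvent of a function of size $O(r)$. The effect of this difference is $O(r)$ times the very quantity that we are estimating, so it can be absorbed. In the end $r$ is of order $1/\ell$, rather than a power of $\eps$.

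Several ingredients are known. The interplay of $Q_t$ and $P_t$ goes back to Kuwada \cite{Kuw}, and Mondino and Semola \cite{MS} used it to propagate one-sided Laplacian bounds. Lemma \ref{lem:restart} is a discrete form of the Lewy--Stampacchia inequality; compare \cite{GM}. Lemma \ref{lem:W2} is the usual comparison of $W_2$ with $H^{-1}$ \cite{Pey}, and the final summation over scales is a paraproduct decomposition in the sense of Bony \cite{Bon}. The new elements are the restart scheme and its transfer through Lipschitz functions.

\subsection{Outline}

Section \ref{sec:prelim} collects preliminary estimates. Section \ref{sec:HJ} constructs the restarted solution, and Section \ref{sec:transport} compares its energy on the two spaces. Theorems \ref{thm:res} and \ref{thm:eig} are proved in Section \ref{sec:eig}, and Theorem \ref{thm:fun} in Section \ref{sec:fun}. The appendices contain the logarithmic lower bound and the proof of Theorem \ref{thm:graph}.

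\subsection{Some estimates from metric geometry}\label{sec:prelim}

Dividing both distances by $s\le1$ replaces $K$ by $Ks^2$, turns $R_i^s$ into $R_i$, and turns an $\eps$-coupling into an $(\eps/s,\eps)$-coupling, hence into an $\eps/s$-coupling. So it suffices to prove Theorem \ref{thm:res} for $s=1$. From now on we assume that $K\le\frac12$ and, since $\omega_1\le2$, that $\eps\le1$.

We use the following facts from \cite[Section 6]{AGS2}. An $\RCD(-K,\infty)$ space is a length space. The semigroup $P_t$ is given by a Markov kernel with $W_2(P_t(x,\cdot),P_t(y,\cdot))\le e^{Kt}d(x,y)$. For bounded $g$ and bounded Lipschitz $f$,
\begin{equation}\label{BE}
\Lip P_tf\le e^{Kt}\Lip f,\qquad \Lip P_tg\le\frac{e^{Kt}}{\sqrt{2t}}\|g\|_\infty,\qquad (\lip P_tf)^2\le e^{2Kt}P_t|\nabla f|^2 .
\end{equation}
Here $\lip$ is the pointwise Lipschitz constant, and the last inequality holds everywhere. One always has $|\nabla f|\le\lip f$ almost everywhere. Integration in $t$ and the spectral theorem give, for $s\le1$,
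\begin{equation}\label{Rfacts}
\Lip R^sf\le2\Lip f,\qquad \Lip R^sg\le\frac2s\|g\|_\infty,\qquad \|f-R^sf\|_2\le s\Lip f .
\end{equation}

For a bounded $A$-Lipschitz function $\phi$, let
\begin{equation}\label{hopflax}
Q_t\phi(x)=\inf_y\Big\{\phi(y)+\frac{d(x,y)^2}{2t}\Big\}.
\end{equation}
Only points with $d(x,y)\le2At$ matter, and $\phi-\frac12A^2t\le Q_t\phi\le\phi$. On a length space $Q_t$ is a semigroup and $Q_t\phi$ is $A$-Lipschitz. For $t>0$ its right derivative in $t$ exists everywhere and satisfies \cite[Section 3]{AGS1}
\begin{equation}\label{HJ}
\partial_tQ_t\phi+\tfrac12|\nabla Q_t\phi|^2\le0\qquad\text{almost everywhere.}
\end{equation}
Integrating the inequality $Q_\tau\phi(x')\le\phi(y')+d(x',y')^2/2\tau$ against an optimal coupling of two heat kernels gives
\begin{equation}\label{kuwada}
P_tQ_\tau\phi(x)\le P_t\phi(y)+e^{t}\,\frac{d(x,y)^2}{2\tau}.
\end{equation}
Without a dimension bound, equality in \eqref{HJ} needs an argument.

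\begin{lemma}\label{lem:energy}
Let $\phi$ be bounded, with $\Lip\phi\le4$ and $P_t\phi\le\phi+4t$ for $0<t\le1$. Then for $0<\tau\le1$,
\[
\int(\phi-Q_\tau\phi)\,d\mu\le\frac\tau2\E(\phi)+C\tau^{4/3}.
\]
Consequently equality holds in \eqref{HJ} at every time $t>0$ at which $Q_t\phi$ satisfies these hypotheses.
\end{lemma}

\begin{proof}
Take $t=\tau^{4/3}$, $f=P_t\phi$ and $G=e^{2Kt}P_t|\nabla\phi|^2$. By \eqref{BE} we have $(\lip f)^2\le G$ and $\Lip G\le Ct^{-1/2}$. Integrating $\lip f$ along almost shortest curves gives
\[
f-Q_\tau f\le\frac\tau2\big(G+C\tau t^{-1/2}\big).
\]
Now use $\int f\,d\mu=\int\phi\,d\mu$ and $Q_\tau\phi\ge Q_\tau f-4t$. For the last assertion, apply the estimate to $Q_t\phi$ and let $\tau\to0$. This shows that the left side of \eqref{HJ} has nonnegative integral.
\end{proof}

\begin{lemma}\label{lem:W2}
If $\|\Delta v\|_\infty\le3$ and $\tau<\frac13$, then $W_2(\mu,(1+\tau\Delta v)\mu)^2\le\tau^2\E(v)/(1-3\tau)$.
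\end{lemma}

\begin{proof}
For bounded Lipschitz $f$ and $0<t<1$, \eqref{HJ} gives
\[
\frac d{dt}\int Q_tf\,(1+t\tau\Delta v)\,d\mu\le-\frac{1-3\tau}2\E(Q_tf)+\tau\E(Q_tf,v)\le\frac{\tau^2\E(v)}{2(1-3\tau)} .
\]
Integrate in $t$ and apply Kantorovich duality.
\end{proof}

\section{Hamilton--Jacobi approximation with few restarts}\label{sec:HJ}

In this section there is only one space. We call a bounded function $u$ in the domain of $\Delta$ \emph{admissible} if $\Lip u$, $\|\Delta u\|_\infty$ and $\Lip\Delta u$ are at most $1$. Let $2^{\nu(j)}$ denote the largest power of two that divides $j$.

\begin{proposition}\label{prop:scheme}
Let $u$ be admissible, let $0<r\le\frac1{100}$, and let $J\ge1$ be an integer. Put $N=2^J$ and $\tau=r/N$. There are $4$-Lipschitz functions $\phi_0,\dots,\phi_N$ with $u-1\le\phi_j\le u$, and bounded functions $\sigma_0,\dots,\sigma_N$, such that, with $\phi_j^-=Q_\tau\phi_{j-1}$,
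\begin{enumerate}
\item[(i)] $\|\sigma_j\|_\infty\le100r$ and $\|\phi_j-u-R\sigma_j\|_\infty\le2\tau^2$;
\item[(ii)] $0\le\phi_j^--\phi_j\le8\cdot2^{\nu(j)}\tau$ for $1\le j\le N$;
\item[(iii)] $\sum_{j=1}^N\mu(\phi_j<\phi_j^-)\le CJ^2$.
\end{enumerate}
\end{proposition}

The trivial bound in (iii) is $2^J$. To prepare the proof, set $T_t=e^{-t}P_t$ and $\delta=\tau^2$. For bounded $w$ define
\[
\sigma[w]=\frac{w-T_\delta w}\delta,\qquad e_\lambda(w)=\int(\sigma[w]-\lambda)_+\,d\mu .
\]
Thus $\sigma[w]$ is a difference quotient for $(1+\Delta)w$, and $e_\lambda(w)$ measures its excess over the level $\lambda$. Note that
\begin{equation}\label{excess}
e_\lambda(w)=\int(\lambda-\sigma[w])_+\,d\mu+\frac{1-e^{-\delta}}\delta\int w\,d\mu-\lambda .
\end{equation}
For $0\le c\le1$, let $\W_c$ be the set of bounded functions $w\le0$ such that
\[
\Lip(u+w)\le4\qquad\text{and}\qquad T_t(w+c)\le w+c\quad\text{for all }t>0 .
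\]
Letting $t\to\infty$ gives $w\ge-c$, and taking $t=\delta$ gives $\sigma[w]\ge-c$. Also $P_tu\le u+t$ and $P_tw\le w+e^t-1$, so $u+w$ satisfies the hypotheses of Lemma \ref{lem:energy}.

\begin{lemma}\label{lem:step}
Let $w\in\W_c$ with $c+100\tau\le1$, and let $w'=Q_\tau(u+w)-u$. Then $w'\in\W_{c+100\tau}$, and $e_\lambda(w')\le e_\lambda(w)+C\tau$ for $0\le\lambda\le1$.
\end{lemma}

\begin{proof}
Write $\phi=u+w$. Let $t\le1$ and $d(x,y)\le8\tau$. By \eqref{kuwada} and the definition of $\W_c$,
\[
P_tQ_\tau\phi(x)\le\phi(y)+\frac{d(x,y)^2}{2\tau}+(P_tu-u)(y)+(e^t-1)\big(w(y)+c+32\tau\big).
\]
The function $P_tu-u=-\int_0^tP_s\Delta u\,ds$ is $(e^t-1)$-Lipschitz. Moreover $w(y)\le w(x)+40\tau\le w'(x)+48\tau$. Replace $y$ by $x$ in the last two terms using these bounds, and then take the infimum over $y$. We obtain
\[
P_tw'\le w'+(e^t-1)(w'+c+88\tau).
\]
This gives the required inequality for $t\le1$, and hence for all $t$. The other conditions defining $\W_{c+100\tau}$ are clear.

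For the second claim, let $\phi_t=Q_t\phi$ and $\sigma_t=\sigma[\phi_t-u]$ for $0<t\le\tau$. The argument just given shows that $\phi_t-u\in\W_{c+100t}$. So $\partial_t\phi_t=-\frac12|\nabla\phi_t|^2$ by Lemma \ref{lem:energy}. Since $K\le\frac12$, \eqref{BE} gives $T_\delta|\nabla\phi_t|^2\ge|\nabla T_\delta\phi_t|^2$. With $\psi_t=\frac12(\phi_t+T_\delta\phi_t)$ we find
\[
\partial_t\sigma_t\ge\frac{|\nabla T_\delta\phi_t|^2-|\nabla\phi_t|^2}{2\delta}=-\nabla\psi_t\cdot\nabla(\sigma_t+\sigma[u])\ge-\nabla\psi_t\cdot\nabla\sigma_t-8 ,
\]
because $\sigma[u]=\delta^{-1}\int_0^\delta T_s(1+\Delta)u\,ds$ is $2$-Lipschitz. The function $\zeta_t=(\lambda-\sigma_t)_+$ is Lipschitz in space and time and takes values in $[0,2]$. By the chain rule, for almost every $t$,
\[
\frac d{dt}\int\zeta_t\,d\mu\le8-\E(\psi_t,\zeta_t)=8+\lim_{s\downarrow0}\int\frac{P_s\psi_t-\psi_t}s\,\zeta_t\,d\mu\le16 ,
\]
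where we used $P_s\psi_t\le\psi_t+4s$. Since $w'\le w$, the claim follows from \eqref{excess}.
\end{proof}

The next lemma defines a restart at the threshold $\Theta$.

\begin{lemma}\label{lem:restart}
Let $w\in\W_c$ and $\Theta\ge0$. There is $w^*\in\W_c$ with $w^*\le w$ such that
\begin{enumerate}
\item[(a)] $\sigma[w^*]\le\Theta$, with equality wherever $w^*<w$;
\item[(b)] $e_\lambda(w^*)\le e_\lambda(w)$ for every $\lambda$;
\item[(c)] $w^*\ge v$ for every bounded $v\le w$ with $\sigma[v]\le\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $v\mapsto\min(w,T_\delta v+\delta\Theta)$ is monotone and is a strict contraction in the supremum norm. We check that it preserves the closed set $\W_c$. The class of functions $f$ with $T_tf\le f$ for all $t$ is stable under $T_\delta$, under adding nonnegative constants, and under minima. In addition,
\[
\Lip(u+T_\delta v)\le\Lip T_\delta(u+v)+\Lip(u-T_\delta u)\le4e^{-\delta/2}+2\int_0^\delta e^{-t/2}dt=4 .
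\]
Let $w^*\in\W_c$ be the fixed point. Property (a) is immediate, and (c) follows by iterating the map starting from $w$.

At a point where $w^*=w$ we have $\sigma[w^*]\ge\sigma[w]$, since $T_\delta w^*\le T_\delta w$. Together with (a), this gives $\sigma[w^*]\ge\min(\sigma[w],\Theta)$ everywhere. So (b) follows from \eqref{excess} when $\lambda\le\Theta$. When $\lambda>\Theta$ we have $e_\lambda(w^*)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scheme}]
Start with $w_0=0$. Obtain $w_j$ from $w_{j-1}$ by applying Lemma \ref{lem:step} and then Lemma \ref{lem:restart} with the threshold
\[
\Theta_j=r\,\frac{J+1-\nu(j)}{J+1}.
\]
Put $\phi_j=u+w_j$ and $\sigma_j=\sigma[w_j]$. Then $w_j\in\W_c$ with $c=100j\tau\le100r\le1$, so $-100r\le\sigma_j\le r$. For $t\le\delta$,
\[
0\le(w_j+c)-T_t(w_j+c)\le(w_j+c)-T_\delta(w_j+c)\le2\delta ,
\]
and therefore $|w_j-T_tw_j|\le2\delta$. Since $R\sigma_j=\delta^{-1}\int_0^\delta T_tw_j\,dt$, this proves (i).

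Fix $j\ge1$, and let $a=j-2^{\nu(j)}$ and $\lambda=\Theta_j-r/(J+1)\ge0$. Either $a=0$ or $\nu(a)>\nu(j)$. In both cases $\sigma_a\le\lambda$. For $a<k\le j$ we have $\Theta_k\ge\Theta_j>\lambda$. Hence Lemma \ref{lem:restart}(c) and induction on $k$ give $w_k\ge w_a-8(k-a)\tau$. As $\phi_j^-\le\phi_a$, this proves (ii).

Finally, $e_\lambda(w_a)=0$. Lemmas \ref{lem:step} and \ref{lem:restart}(b) then give $e_\lambda(w_j)\le C2^{\nu(j)}\tau$. On the set $\{\phi_j<\phi_j^-\}$ we have $\sigma_j-\lambda=r/(J+1)$, so
\[
\mu(\phi_j<\phi_j^-)\le C(J+1)\,2^{\nu(j)}/N .
\]
Since $\sum_{j=1}^N2^{\nu(j)}\le(J+1)N$, this proves (iii).
\end{proof}

\section{Transportation estimates}\label{sec:transport}

We return to two spaces with an $(\eps,\theta)$-coupling $\gamma$. The first lemma compares the Hopf--Lax semigroup of $\M_1$ with the distance of $\M_2$.

\begin{lemma}\label{lem:twopoint}
Let $\phi$ be bounded and $4$-Lipschitz on $\M_1$. Let $z,z'$ be random points of $Z$, not necessarily independent, whose laws are at most $2\gamma$. For $t>0$ put
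\[
Y=\Big(Q_t\phi(z')-\phi(z)-\frac{d_2(z,z')^2}{2t}-16\eps\Big)_+ .
\]
Then $\mathbb P(Y>\alpha)\le C\theta(1+t/\alpha)$ for every $\alpha>0$.
\end{lemma}

\begin{proof}
Since $Q_t\phi=4Q_{4t}(\phi/4)$, it suffices to treat a $1$-Lipschitz $\phi$, with $4\eps$ in place of $16\eps$. Let $M=\lceil t/\alpha\rceil$, and partition $\M_1$ into the $5M$ sets
\[
F_k=\Big\{x:\ \phi(x)\in\Big[\frac{kt}M,\frac{(k+1)t}M\Big)+5t\mathbb Z\Big\},\qquad 0\le k<5M .
\]
Write $\varrho=d_2(z,z')$. Apply \eqref{coupling} to $\phi$ and to the distance function of each nonempty $F_k$. Outside an event of probability $4\theta(5M+1)$, all these functions change by at most $\varrho+2\eps$ between $z$ and $z'$. We show that then $Y\le\alpha$.

If $\varrho+2\eps\ge2t$, then $\varrho-\varrho^2/2t\le2\eps$. Since $Q_t\phi(z')\le\phi(z')\le\phi(z)+\varrho+2\eps$, we get $Y=0$.

If $\varrho+2\eps<2t$, choose $k$ with $z\in F_k$. Then $d_1(z',F_k)\le\varrho+2\eps<2t$. Any $x\in F_k$ with $d_1(x,z')<2t$ satisfies $|\phi(x)-\phi(z)|<4t$. By the definition of $F_k$, this forces $|\phi(x)-\phi(z)|\le t/M\le\alpha$. Hence
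\[
Q_t\phi(z')\le\phi(z)+\alpha+\frac{(\varrho+2\eps)^2}{2t}\le\phi(z)+\alpha+\frac{\varrho^2}{2t}+4\eps.\qedhere
\]
\end{proof}

For $u$ in the domain of $\Delta_1$ and $v$ in the domain of $\Delta_2$, define
\begin{equation}\label{mixed}
\F(u,v)=\E_1(u)-2\ip u{\Delta_2v}+\E_2(v).
\end{equation}
For the diagonal coupling of a space with itself, this equals $\E(u-v)\ge0$. Expanding gives
\begin{equation}\label{expand}
\F(u+u',v+v')=\F(u,v)+\F(u',v')+2\ip{\Delta_1u-\Delta_2v}{u'}+2\ip{v-u}{\Delta_2v'} .
\end{equation}
If $g_i$ is a bounded function on $\M_i$ and $f_i=R_i^sg_i$, then $s^2\Delta_if_i=g_i-f_i$, and so
\begin{equation}\label{Fres}
\F(sf_1,sf_2)=\ip{g_2}{f_2}-\ip{g_1}{f_1}+2\ip{g_1-g_2}{f_1}-\|f_1-f_2\|_2^2 .
\end{equation}
The central estimate says that $\F$ is almost nonnegative.

\begin{proposition}\label{prop:F}
Let $u$ be admissible on $\M_1$, and suppose that $\theta(1+\|u\|_\infty)\le2\eps$. Let $v$ on $\M_2$ satisfy $\Lip v\le1$ and $\|\Delta_2v\|_\infty\le1$. Then for $0<r\le\frac1{100}$,
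\[
\F(u,v)\ge-\frac{C\eps\ell^3}r-Cr\big(\omega_1+\|u-v\|_1+\|\Delta_1u-\Delta_2v\|_1\big).
\]
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:scheme} with $J=\lceil3\log_2(2/\eps)\rceil$, so that $J\le C\ell$ and $\tau\le\eps^3$. Put
\[
u_j=u+R_1\sigma_j,\qquad v_j=v+R_2\sigma_j .
\]
These functions are $3$-Lipschitz, and their Laplacians are bounded by $3$.

\emph{Step 1: reduction.} Use \eqref{Fres} with $s=1$, $g_1=\sigma_j$ and $g_2=\Pi_2\sigma_j$. By \eqref{transfer} and \eqref{Rfacts},
\[
\F(R_1\sigma_j,R_2\sigma_j)\le\ip{\sigma_j}{(R_2-R_1)\sigma_j}+2\ip{\sigma_j}{(1-\Pi_2)R_1\sigma_j}\le Cr^2(\omega_1+\eps).
\]
The functions $R_1\sigma_j$ and $\Delta_2R_2\sigma_j$ are bounded by $Cr$. In view of \eqref{expand}, it is enough to prove
\begin{equation}\label{goal}
\tau\sum_{j=0}^{N-1}\F(u_j,v_j)\ge-C\eps\ell^3 .
\end{equation}

\emph{Step 2: a random path.} Let $\rho_j=1+\tau\Delta_2v_j$. Take an optimal coupling of $\mu_2$ and $\rho_j\mu_2$, and lift both of its ends to $Z$ using the conditional laws of $\gamma$. This gives a Markov kernel on $Z$ that sends $\gamma$ to $\rho_j\gamma$.

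Draw $z_0$ from $\gamma$. Given $z_j$, draw $z_{j+1}'$ from this kernel, and toss an independent coin. With probability $1-6\tau$ set $z_{j+1}=z_{j+1}'$. Otherwise call $j+1$ a \emph{resampling time}, and draw $z_{j+1}$ afresh with density
\[
\frac{1-(1-6\tau)\rho_j}{6\tau}\in\Big[\frac12,\frac32\Big]
\]
with respect to $\gamma$. Every $z_j$ then has law $\gamma$. Conditionally on the set of resampling times, every $z_j$ and $z_j'$ has law at most $\frac32(1+3\tau)^N\gamma\le2\gamma$. Define
\[
X_j=\phi_{j+1}^-(z_{j+1}')-\phi_j(z_j)-\frac{d_2(z_j,z_{j+1}')^2}{2\tau}.
\]
By Lemma \ref{lem:W2},
\[
\mathbb EX_j\ge\tau\ip{\phi_{j+1}^-}{\Delta_2v_j}-\int(\phi_j-Q_\tau\phi_j)\,d\mu_1-\frac\tau2\E_2(v_j)-C\tau^2 .
\]
We have $\|\phi_j-u_j\|_\infty\le2\tau^2$ and $\|\phi_{j+1}^--u_j\|_\infty\le C\tau$. Applying Lemma \ref{lem:energy} to $u_j$, we get
\[
\mathbb EX_j\ge-\frac\tau2\F(u_j,v_j)-C\tau^{4/3}.
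\]
Since $N\tau^{4/3}\le\eps$, inequality \eqref{goal} will follow from $\mathbb E\sum_jX_j\le C\eps\ell^3$.

\emph{Step 3: telescoping.} Consider a dyadic interval $I=[a,b]\subset[0,N]$ with integer endpoints, and write $|I|=(b-a)\tau$. Let $Y_I$ be the variable of Lemma \ref{lem:twopoint} for $\phi=\phi_a$, $t=|I|$, $z=z_a$ and $z'=z_b'$. Put
\[
H_I=\sum_{a<j<b}(\phi_j^--\phi_j)(z_j).
\]
Proposition \ref{prop:scheme}(ii) gives $0\le H_I\le8J|I|$. Suppose that there is no resampling time in the interior of $I$. Then the sum of the $X_j$ over $I$ telescopes. Using $\phi_b^-\le Q_{|I|}\phi_a$, the triangle inequality and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{telescope}
\sum_{a\le j<b}X_j\le16\eps+Y_I+H_I .
\end{equation}
Call $I$ \emph{bad} if $Y_I>|I|$. Lemma \ref{lem:twopoint} applies conditionally on the resampling times. Under this conditioning, and hence also without it,
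\begin{equation}\label{bad}
\mathbb P(I\text{ is bad})\le C\theta,\qquad \mathbb E\min(Y_I,|I|)\le\eps|I|+\int_{\eps|I|}^{|I|}\mathbb P(Y_I>\alpha)\,d\alpha\le C\eps\ell|I| .
\end{equation}

\emph{Step 4: a random partition.} Starting from $[0,N]$, repeatedly bisect every interval that has a resampling time in its interior. Call the resulting intervals \emph{initial}. Then continue to bisect an interval $I$ whenever $H_I>0$ and neither $I$ nor either of its halves is bad. We sum \eqref{telescope} over the final partition and estimate the three terms.

Each bisected interval has in its interior a resampling time, or an index $j$ with $\phi_j(z_j)<\phi_j^-(z_j)$. An index is interior to at most $J$ dyadic intervals. The expected number of resampling times is $6r$, and the expected number of indices of the second kind is at most $CJ^2$ by Proposition \ref{prop:scheme}(iii). So on average there are at most $CJ$ initial intervals and $CJ^3$ final ones. The terms $16\eps$ therefore contribute at most $C\eps J^3$.

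A final interval has $H_I=0$ unless it or one of its halves is bad. The sum of $|I|$ over all dyadic intervals is $(J+1)r$. By \eqref{bad}, the terms $H_I$ contribute at most $C\theta J^2$. For the same reason, the terms $Y_I$ with $I$ not bad contribute at most $C\eps\ell J$.

A bad final interval must be initial, and the initial intervals are determined by the resampling times. We always have $Y_I\le2(1+\|u\|_\infty)$. So by \eqref{bad} the remaining terms $Y_I$ contribute at most $CJ\theta(1+\|u\|_\infty)\le C\eps J$. The total is at most $C\eps\ell^3$, as required.
\end{proof}

\section{Convergence of resolvents and eigenvalues}\label{sec:eig}

Now let $\gamma$ be an $\eps$-coupling. For a number $r\in(0,\frac1{100}]$ to be chosen later, put
\[
B=R_1-R_2,\qquad \Omega=\eps+\sup_{0<s\le1}s\,\omega_s,\qquad \beta=\frac{\eps\ell^3}r+r\Omega .
\]
Note that $\Omega\le3$. For $\eps\le s\le1$, call a pair $(u,v)$ \emph{$s$-regular} if the quantities
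\begin{gather*}
\|u\|_\infty,\quad\Lip u,\quad s\|\Delta_1u\|_\infty,\quad s^2\Lip\Delta_1u,\quad\Lip v,\quad s\|\Delta_2v\|_\infty,\\
\Omega^{-1}\big(\|u-v\|_1+s^2\|\Delta_1u-\Delta_2v\|_1\big)
\end{gather*}
are bounded by a universal constant. Divide $u$, $v$ and both distances by $s$. This leaves $\F(u,v)$ unchanged and makes $\gamma$ an $(\eps/s,\eps)$-coupling. After dividing the functions by a further universal constant we may apply Proposition \ref{prop:F}, which yields
\begin{equation}\label{regular}
s\,\F(u,v)\ge-C\beta\qquad\text{for $s$-regular pairs.}
\end{equation}
Let $\mathcal T_i(s)$ be the set of $1/s$-Lipschitz functions on $\M_i$ that are bounded by $1$.

\begin{lemma}\label{lem:scale}
Let $\eps\le s\le1$, $f\in\mathcal T_1(s)$ and $g\in\mathcal T_2(s)$. Then
\[
|\ip{Bf}g|\le C\beta/s^2,\qquad |\ip{Bf}{g-R_2^sg}|\le C(\beta+s\Omega).
\]
The same holds with the two spaces exchanged.
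\end{lemma}

\begin{proof}
Let $g_i\in\mathcal T_i(s)$ satisfy $\|g_1-g_2\|_1\le3\eps/s$. By \eqref{transfer}, either of these two functions may be prescribed. Put $u'=sR_1^sg_1$ and $v'=sR_2^sg_2$. Then
\[
\|u'-v'\|_1\le s\omega_s+3\eps,\qquad s^2(\Delta_1u'-\Delta_2v')=s(g_1-g_2)-(u'-v').
\]
Together with \eqref{Rfacts}, this shows that $(u',v')$ is $s$-regular. Let $A=\ip{g_2}{R_2^sg_2}-\ip{g_1}{R_1^sg_1}$. By \eqref{Fres} and \eqref{regular},
\[
-C\beta\le s\,\F(u',v')\le sA+6\eps .
\]
Exchanging the spaces changes the sign of $A$. Hence
\begin{equation}\label{diagonal}
s|A|\le C\beta\qquad\text{and}\qquad s\,\F(u',v')\le C\beta .
\end{equation}
The case $s=1$ gives $|\ip{Bg_1}{g_1}|\le C\beta$ for all $g_1\in\mathcal T_1(1)$. Polarize this estimate, and apply it to $sf$ and a transfer of $sg$. This proves the first inequality.

For the second, take $g_2=g$ above, and put $u=R_1f$ and $v=R_2f$. Then $u-v=Bf$ has $L^1$ norm at most $\Omega$. By \eqref{transfer}, $\Delta_1u-\Delta_2v=f-\Pi_2f-Bf$ has $L^1$ norm at most $6\eps/s+\Omega$. Therefore
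\[
\F(u,v)=\ip{\Delta_1u-\Delta_2v}u+\ip{v-u}{\Delta_2v}\le C(\eps/s+\Omega),
\]
and $|\ip{\Delta_1u-\Delta_2v}{u'}|$ obeys the same bound. Both pairs $(u\pm u',v\pm v')$ are $s$-regular. Apply \eqref{regular} to them, expand by \eqref{expand}, and use \eqref{diagonal}. This gives
\[
|\ip{u-v}{s\Delta_2v'}|\le C(\beta+s\Omega).
\]
Since $s\Delta_2v'=g-R_2^sg$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:res}]
Let $f,g\in L^\infty(\gamma)$ be bounded by $1$, and set $b(s)=\ip{BR_1^sf}{R_2^sg}$. By \eqref{Rfacts}, the functions $R_1^sf$ and $R_1^{s/2}f$ lie in $4\mathcal T_1(s)$, and similarly for $g$ on $\M_2$. We also have $R_i^{s/2}-R_i^s=\frac34(1-R_i^s)R_i^{s/2}$. Hence
\[
b(s/2)-b(s)=\tfrac34\ip{BR_2^{s/2}g}{(1-R_1^s)R_1^{s/2}f}+\tfrac34\ip{BR_1^sf}{(1-R_2^s)R_2^{s/2}g}.
\]
For $\eps\le s\le1$, Lemma \ref{lem:scale} now gives
\[
|b(s)|\le C\beta/s^2,\qquad |b(s/2)-b(s)|\le C(\beta+s\Omega).
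\]
If $\|f'\|_\infty\le1$, then by \eqref{transfer} and \eqref{Rfacts} the function $Bf'$ is within $C\eps$ in $L^1$ of a $4$-Lipschitz function on $\M_i$, for either $i$. So $\|(1-R_i^s)Bf'\|_1\le C\eps$ when $s\le\eps$. It follows that $|\ip{Bf}g-b(s)|\le C\eps$ for such $s$.

Sum over the scales $s_0,s_0/2,s_0/4,\dots$ down to $\eps$. For every $s_0\in[\eps,1]$ we obtain
\[
\omega_1\le C_1(\ell+s_0^{-2})\Big(\frac{\eps\ell^3}r+r\Omega\Big)+C_1s_0\Omega ,
\]
with $C_1\ge1$ universal. Take $s_0=1/(4C_1)$, and then $r=c/\ell$ with a sufficiently small universal $c$. This gives
\begin{equation}\label{absorb}
\omega_1\le C\eps\ell^5+\tfrac12\Omega .
\end{equation}
If $\eps>s_0$, then \eqref{absorb} holds trivially because $\omega_1\le2$.

Finally, let $\eps\le s\le1$, and apply \eqref{absorb} to the spaces with distances divided by $s$. For these spaces $\eps$ is replaced by $\eps/s$, the number $\ell$ does not increase, and $\Omega$ is replaced by a number at most $\Omega/s$. Thus $s\omega_s\le C\eps\ell^5+\frac12\Omega$. For $s<\eps$ we have $s\omega_s\le2\eps$. Since $\Omega$ is finite, we conclude that $\Omega\le C\eps\ell^5$. This is the theorem for $s=1$, which suffices by Section \ref{sec:prelim}.
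\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eig}]
After rescaling we may assume that $K\le\frac12$. Wang's Harnack inequality holds on $\RCD(-K,\infty)$ spaces \cite{Li}, and it implies
\[
P_tf(x)^2\le P_t(f^2)(y)\,\exp\Big(\Big(K+\frac1{2t}\Big)d(x,y)^2\Big).
\]
Integrating in $y$ gives
\begin{equation}\label{ultra}
\|P_tf\|_\infty^2\le e^{KD^2+D^2/2t}\|f\|_2^2 .
\end{equation}
In particular, $P_t$ is Hilbert--Schmidt and the spectra are discrete.

Assume that $\lambda_k(\M_1)\le\lambda_k(\M_2)$, and let $f$ be a unit vector in the span of the first $k$ eigenfunctions of $\Delta_1$. By \eqref{ultra}, $\|f\|_\infty\le\tilde C$. So Theorem \ref{thm:res} gives
\[
\ip f{R_2f}\ge\frac1{1+\lambda_k(\M_1)}-\tilde C\eps\ell^5 .
\]
The $k$-th largest eigenvalue of $R_2$ on $L^2(\gamma)$ is $(1+\lambda_k(\M_2))^{-1}$. By the max--min principle it satisfies the same lower bound, and the first assertion follows.

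On an $\RCD(1,\infty)$ space the spectrum is discrete \cite{GMS}, and the logarithmic Sobolev inequality gives $\|P_tf\|_q\le\|f\|_2$ for $q=1+e^{2t}$ \cite[Chapter 5]{BGL}. For $f$ as above, this yields $\|f\|_q^2\le(q-1)^\Lambda$. Take $q=2+\ell$. Riesz--Thorin interpolation between Theorem \ref{thm:res} and $\|B\|_{L^2\to L^2}\le1$ gives $|\ip f{Bf}|\le C\eps\ell^5\|f\|_q^2$. We conclude as before.
\end{proof}

\section{Approximation of eigenfunctions}\label{sec:fun}

\begin{proof}[Proof of Theorem \ref{thm:fun}]
Again we may assume that $K\le\frac12$. Let $\|g\|_\infty\le1$. By \eqref{ultra}, both $f$ and $\mathsf Eg$ are bounded by $\tilde C$. Put
\[
v=(\Delta_2-\lambda)^{-1}(\Pi_2-\mathsf E)g,
\]
where the inverse is taken on the orthogonal complement of the range of $\mathsf E$. Then $\|v\|_2\le1/\kappa$. On $\M_2$ we have
\[
v=e^\lambda P_1v+\int_0^1e^{\lambda t}P_t(\Pi_2-\mathsf E)g\,dt ,
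\]
so \eqref{ultra} gives $\|v\|_\infty\le\tilde C/\kappa$. The function $a=(1+\lambda)(1-\mathsf E)g+(1+\lambda)^2v$ solves
\[
\big((1+\lambda)^{-1}-R_2\big)a=(1-\mathsf E)g .
\]
This can be checked on each eigenspace of $\Delta_2$ and on the kernel of $\Pi_2$. Since $R_1f=(1+\lambda)^{-1}f$,
\[
\ip{f-\mathsf Ef}g=\ip{Bf}a\le\omega_1\|f\|_\infty\|a\|_\infty\le\tilde C\eps\ell^5/\kappa .
\]
Taking the supremum over $g$ finishes the proof.
\end{proof}

\appendix

\section{A logarithm is necessary}\label{app:log}

Let $m$ be large, and put $s_j=2^{-j}$ and $\eps=s_m^4$. Let $\M_1$ be the flat torus with normalized volume and coordinates $x\in\R/2\pi\mathbb Z$ and $y_j\in\R/2\pi s_j\mathbb Z$, $1\le j\le m$. Define $\Psi$ by keeping $x$ fixed and adding
\[
b_j=\eps\sin(y_j/s_j)\cos(x/s_j)
\]
to each $y_j$. Let $\M_2$ be the same torus, with density $p=\det D\Psi=\prod_j(1+\partial_{y_j}b_j)$ relative to $\mu_1$. Since $|\mathrm{Hess}\log p|\le C\eps s_m^{-3}$, both spaces are $\RCD(-\frac12,\infty)$.

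The map $\Psi$ pushes $\mu_2$ forward to $\mu_1$. If two points are at distance $\varrho$, then $\Psi$ changes their squared distance by at most
\[
C\eps\sum_j\min(1,\varrho/s_j)\min(\varrho,s_j)\le C\eps\varrho .
\]
So $\Psi$ defines a $C\eps$-coupling, and this coupling preserves $x$.

Take $g=2\sin x$. Then $R_1g=\sin x$, and $e=R_2g-R_1g$ solves
\[
(1+\Delta_2)e=\cos x\,\partial_x\log p=F+O(\eps^2s_m^{-3}),\qquad F=-\eps\cos x\sum_js_j^{-2}\sin(x/s_j)\cos(y_j/s_j).
\]
Computing with Fourier modes, $e_0=(1+\Delta_1)^{-1}F$ satisfies $|\nabla e_0|\le C\eps/s_m$ and
\[
e_0=-\frac\eps2\cos x\sum_j\sin(x/s_j)\cos(y_j/s_j)+O(\eps).
\]
Since $|\nabla\log p|\le C\eps s_m^{-2}$, we have $|(1+\Delta_2)(e-e_0)|\le C\eps^2s_m^{-3}\le C\eps$, and hence $|e-e_0|\le C\eps$. For fixed $x$, the functions $\cos(y_j/s_j)$ are independent, symmetric and bounded. Khintchine's inequality and $p\ge\frac12$ now give
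\[
\|R_1g-R_2g\|_1\ge C^{-1}\eps\sqrt m-C\eps ,
\]
which is of order $\eps\sqrt{\log(1/\eps)}$.

\section{Graph Laplacians on arbitrary point clouds}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
Implicit constants depend on $\M,p,\eta,k$. Put $\xi=h+\eps/h$, so that $\eps\le\xi^2$. As in \cite{GGHS}, let $T$ push $\mu$ forward to $\mu_n$ with $d(x,Tx)\le\eps$. Let $f$ be a normalized eigenfunction of $\mathcal L$ with eigenvalue $\lambda=\lambda_k(\mathcal L)$. Write
\[
\mathcal B(u,v)=\ip{\Delta_\Gamma u}v_{L^2(\mu_n)},\qquad q(u,v)=\mathcal B(u,v)-\lambda\ip uv_{L^2(\mu_n)} .
\]

We first show that $q(f,f)=O(\xi^2)$. We have $\mathcal B(f,f)=\iint H_2(Tx,Ty)\,d\mu\,d\mu$, where
\[
H_a(x,y)=\sigma_\eta^{-1}h^{-m-2}\eta(|x-y|/h)\,(f(x)-f(y))^a,\qquad a=1,2 .
\]
The derivatives of $H_a$ of order $a$ are $O(h^{-m-2})$. Let $G_a(x)=\int H_a(x,y)\,d\mu(y)$. The substitution $y=\exp_x(hw)$ shows that $G_a$ is smooth in $(x,h)$ and even in $h$. Evaluating at $h=0$ gives, in $C^1$,
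\[
2G_1=\mathcal Lf+O(h^2),\qquad G_2=p|\nabla f|^2+O(h^2).
\]
Taylor's formula along the geodesic from $(x,y)$ to $(Tx,Ty)$ now yields
\[
\mathcal B(f,f)=\int G_2\,d\mu+2\int\nabla G_2\cdot\exp_x^{-1}(Tx)\,d\mu+O(\eps^2/h^2)=\lambda+O(\xi^2).
\]
Since $\|f\|_{L^2(\mu_n)}^2=1+O(\eps)$, the claim follows.

Next let $u$ be any function on the points. Replacing $H_1(Tx,Ty)$ by $H_1(x,y)$ in $\mathcal B(f,u)$ causes an error of at most
\[
\tilde C\,\frac\eps h\Big(h^{-m-2}\iint_{d(x,y)\le2h}|u(Tx)-u(Ty)|^2\,d\mu\,d\mu\Big)^{1/2}.
\]
Inserting geodesic midpoints, as in \cite[Section 3]{GGHS}, halves the radius in this integral at the cost of a constant factor. Once the radius is $h/4$ we have $|Tx-Ty|\le h/2$, so the bracket is at most $\tilde C\mathcal B(u,u)$. Using $2G_1=\lambda f+O(h^2)$, we obtain
\begin{equation}\label{residual}
|q(f,u)|\le\tilde C\xi\big(\mathcal B(u,u)+\|u\|_{L^2(\mu_n)}^2\big)^{1/2}.
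\end{equation}

By \cite[Corollary 1]{GGHS}, $\lambda_j(\Delta_\Gamma)=\lambda_j(\mathcal L)+O(\xi)$ for each fixed $j$. Let $V$ be the span of the eigenvectors of $\Delta_\Gamma$ whose indices satisfy $\lambda_j(\mathcal L)=\lambda$. For small $\xi$, all other eigenvalues of $\Delta_\Gamma$ stay a fixed distance from $\lambda$. Write the restriction of $f$ to the points as $f'+f''$, with $f'\in V$ and $f''\perp V$. Taking $u=\mathrm{sgn}(\Delta_\Gamma-\lambda)f''$ in \eqref{residual} gives $\mathcal B(f'',f'')+\|f''\|_{L^2(\mu_n)}^2=O(\xi^2)$. Hence $\|f'\|_{L^2(\mu_n)}\ge\frac12$, and
\[
q(f',f')=q(f,f)-q(f'',f'')=O(\xi^2).
\]
The map $f\mapsto f'$ is injective on the $\lambda$-eigenspace of $\mathcal L$, which has the same dimension as $V$. It is therefore onto $V$, and every eigenvalue of $\Delta_\Gamma$ on $V$ is within $O(\xi^2)$ of $\lambda$.
\end{proof}

\end{document}
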